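# An Elementary Consistency Proof for Latent Supervised Learning

Claude

*Autonomous unpublished manuscript*

This article gives a short proof that the boosted sieve maximum likelihood estimator of Wei and Kosorok (2013) is consistent for the change-line classification problem. The likelihood is handled by the strong law of large numbers and Jensen's inequality, without empirical process theory. Convergence is almost sure, and the intercept may range over the whole line. The proof also replaces an invalid step in the original argument, which concerns whether the sieve approaches the true direction. Two examples show that the original statement needs the qualifications made here.

KEY WORDS: Change-line classification; K-means; Sieve maximum likelihood estimation; Sliced inverse regression; Strong consistency.

## 1. INTRODUCTION

This article revisits the main theorem of Wei and Kosorok (2013), hereafter WK. Their estimator recovers a hyperplane separating two unobserved classes from a continuous surrogate variable. Candidate directions are formed from the covariates, "boosted" by a modified sliced inverse regression (SIR), and compared by likelihood. The theorem states that the winning hyperplane is consistent.

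The original proof checks four conditions of an argmax theorem. It uses five lemmas, Vapnik–Chervonenkis theory, Glivenko–Cantelli preservation theorems, and the theory of SIR. The proof given here rests on one observation: whenever the candidates include a nearly correct hyperplane, the likelihood selects a nearly correct one. This is applied first to the intercept chosen before boosting and then to the final estimate. Between the two applications, boosting needs to be understood only at the true classes, where its matrix has rank one.

It remains to find one good candidate. WK argue that boosting sends every direction to the true one, but this is false. A good candidate is therefore constructed directly, both for a bounded number of arbitrary regions and for the K-means regions that WK recommend.

Section 2 states the model and Section 3 reviews earlier work. The estimator is defined in Section 4 and its consistency is proved in Section 5. Section 6 contains the two examples, which are not needed for the proof, and Section 7 discusses the scope of the result. Three lemmas are proved in the Appendix.

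## 2. THE MODEL

For $\omega$ in the unit sphere $\mathbb S\subset\mathbb R^d$, put $A(\omega,\gamma)=\{x:\omega^Tx\ge\gamma\}$. A halfspace $A$ and its complement are called the *sides* of $A$. The two *classes* are the sides of $A_0=A(\omega_0,\gamma_0)$. The observations $(X_i,Y_i)$ are independent copies of $(X,Y)$, where

$$
Y\mid X\sim
\begin{cases}
N(\mu_1,\sigma_1^2), & X\in A_0,\\
N(\mu_2,\sigma_2^2), & X\notin A_0,
\end{cases}
\tag{1}
$$

and $\sigma_1,\sigma_2>0$. All parameters are unknown. A set $B\subset\mathbb R^d$ will be identified with the event $\{X\in B\}$.

Let $\Theta_0$ be the set of pairs $(\omega,\gamma)$ whose two sides are the two classes, up to sets of probability zero. These are the true parameter values, in the sense that each yields Model (1). The hyperplane is *identifiable* if $\Theta_0=\{\pm(\omega_0,\gamma_0)\}$, where the sign only exchanges the class labels. This holds, for example, if $X$ has a positive density on some ball centered on the hyperplane.

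## 3. RELATED WORK

The model originates with Kang (2011), and the estimator and theorem are those of WK. The closest later work is Wei and Kosorok (2018), which establishes consistency of an SIR-based sieve estimator in a change-plane Cox model. Kang et al. (2022) study least squares over all hyperplanes, with bounded covariates, a common error variance, and identifiability assumed. Ohnishi and Li (2026) give a smoothed Bayesian treatment. These later results concern other estimators.

Several ideas below are borrowed. Reducing consistency to the presence of one good candidate is the usual plan for sieve estimators, and is also WK's plan. The use of compactness with Jensen's inequality goes back to Wald (1949). The rank-one calculation is the two-class case of Li (1991), and Lemma 1 is an elementary form of results of Ranga Rao (1962). Chen, Tan, and Zhang (2008) control small fitted variances by bounding how tightly observations can cluster, and Lemma 2 does this with one U-statistic.

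Lemma 3 combines random rounding (Alon and Spencer 2008, sec. 2.4), the center swap of local search (Kanungo et al. 2004), and local counts of the kind studied by Penrose and Yukich (2003).

## 4. METHODOLOGY

### 4.1 The Likelihood

Let $\mathbb P_n$ denote the sample average, so that $\mathbb P_n(B)$ is the fraction of the $X_i$ in $B$. Let $s_n^2(B)$ be the variance of the corresponding $Y_i$, with their number as divisor. As in Remark 1 of WK, a halfspace is *admissible* if each side holds at least two observations.

After the means and variances are maximized out, the log-likelihood of an admissible $A$ is $-\frac n2\{1+\log 2\pi+R_n(A)\}$, where

$$
R_n(A)=\sum_{B\in\{A,A^c\}}\mathbb P_n(B)\log s_n^2(B).
$$

Given a set of directions $D$, a *best fit over $D$* is any $(\omega,\gamma)\in D\times\Gamma$ that minimizes $R_n$ among admissible choices. WK define their estimator with $\Gamma=\mathbb R$ and prove its consistency with $\Gamma=[a,b]$, a known interval containing $\gamma_0$. Either choice is allowed here, and ties may be broken arbitrarily.

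### 4.2 The Simple Sieve

The covariate space is divided into $K$ regions, with index sets $S_1,\dots,S_K$. For each $k$ and each nonempty proper subset $J\subset S_k$, the mean difference $\bar X_J-\bar X_{S_k\setminus J}$ is scaled to unit length. These directions form the simple sieve.

WK's theorem does not specify how the regions depend on $n$. Either of the following is allowed:

(R1) $K$ is bounded, and the regions are chosen by any rule, possibly depending on the data.

(R2) The regions are K-means clusters, that is, they minimize the within-cluster sum of squares of the $X_i$, and $0<\liminf K/n\le\limsup K/n<1$.

WK recommend K-means with $K\approx n/10$. Example 1 shows that the theorem fails for this $K$ if the regions are arbitrary.

### 4.3 Incorporating the Surrogate Variable

The real line is divided into intervals $I_1,\dots,I_H$ of positive length. As in WK's proof, these slices are fixed. A halfspace $A$ determines the cells $C=\{X\in B,\ Y\in I_h\}$, where $B$ is a side of $A$. Write $\bar X_C$ for the mean covariate in $C$, and $\bar X$ and $\hat\Sigma$ for the overall sample mean and covariance. Summing over nonempty cells, set

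$$
\hat V_n(A)=\hat\Sigma^{-1/2}\Big\{\sum_C\mathbb P_n(C)(\bar X_C-\bar X)(\bar X_C-\bar X)^T\Big\}\hat\Sigma^{-1/2}.
$$

To boost a direction $\omega$, take the halfspace $A$ of a best fit over $\{\omega\}$ and a leading eigenvector $v$ of $\hat V_n(A)$. Then scale $\hat\Sigma^{-1/2}v$ to unit length. Since an eigenvector has no preferred sign, both signs are kept.

The boosted sieve $\hat\Omega_n$ is obtained by boosting every direction of the simple sieve that has an admissible intercept. The estimator $(\hat\omega_n,\hat\gamma_n)$ is a best fit over $\hat\Omega_n$.

## 5. CONSISTENCY

Put $T=\omega_0^TX$. The assumptions of WK are as follows:

(A1) A known bounded interval $[a,b]$ contains $\gamma_0$.

(A2) The density of $T$ is bounded and positive on $[a,b]$, and both $P(T<a)$ and $P(T>b)$ are positive.

(A3) $(\mu_1,\sigma_1^2)\ne(\mu_2,\sigma_2^2)$.

(A4) $EY^2<\infty$.

(A5) $E(X\mid T)$ is an affine function of $T$.

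(A6) $X$ is continuously distributed.

Assumption (A6) is understood to mean that $X$ has a Lebesgue density. As in WK, the covariance matrix $\Sigma$ of $X$ is taken to exist, and it is nonsingular by (A6). Assumptions (A1) and (A2) will be used only to ensure that $\gamma_0\in\Gamma$ and $0<P(A_0)<1$.

**Theorem 1.** *Assume Model (1) and (A1)–(A6), with regions as in (R1) or (R2). Almost surely, the distance from $(\hat\omega_n,\hat\gamma_n)$ to $\Theta_0$ tends to zero. In particular, if the hyperplane is identifiable, then $(\hat\omega_n,\hat\gamma_n)\to(\omega_0,\gamma_0)$ almost surely, up to the sign that labels the classes.*

*Proof of Theorem 1.* Allow $\gamma=\pm\infty$, so that the parameter space $\mathbb S\times[-\infty,\infty]$ is compact, and write $A_n\to A$ when the parameters converge. Lemmas 1–3 in the Appendix show that the following hold with probability one.

(a) Whenever $A_n\to A$ along a subsequence, $\mathbb P_n(g1_{A_n})\to E(g1_A)$, and likewise for the complements. Here $g$ is any of $1$, $Y$, $Y^2$, $1\{Y\in I_h\}$, and $X1\{Y\in I_h\}$.

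(b) There is $c>0$ such that $s_n^2(B)\ge c\,\mathbb P_n(B)^8$ for all $n$ and all sets $B$ holding at least two observations.

(c) The simple sieves contain directions $\omega_n\to\omega_0$.

Fix a sample path on which these hold and on which $\bar X\to EX$ and $\hat\Sigma\to\Sigma$. The rest of the argument is deterministic.

*Step 1. If the sets $D_n$ contain directions tending to $\omega_0$, then every limit point of best fits over $D_n$ lies in $\Theta_0$.*

Put $\sigma^2(X)=\operatorname{var}(Y\mid X)$ and $R_0=E\log\sigma^2(X)$. Suppose admissible halfspaces $A_n$ converge to $A$ along a subsequence. Let $(B_n,B)$ be either $(A_n,A)$ or $(A_n^c,A^c)$. If $P(B)>0$, then (a), the law of total variance, and Jensen's inequality give

$$
\begin{aligned}
\mathbb P_n(B_n)\log s_n^2(B_n)&\to P(B)\log\operatorname{var}(Y\mid B)\\
&\ge P(B)\log E\{\sigma^2(X)\mid B\}\\
&\ge E\{1_B\log\sigma^2(X)\}.
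\end{aligned}
$$

Both inequalities are equalities exactly when $E(Y\mid X)$ and $\sigma^2(X)$ are almost surely constant on $B$. By (A3), this means that $B$ lies within one class, up to a null set. If instead $P(B)=0$, then $p_n=\mathbb P_n(B_n)\to0$, and (b) bounds the left side below by $p_n\log(cp_n^8)\to0$.

Since both classes have positive probability, each side of $A$ lies within one class exactly when the parameter of $A$ is in $\Theta_0$. Adding over the two sides therefore shows that $R_n(A_n)\to R_0$ in that case, and that $\liminf R_n(A_n)>R_0$ otherwise.

Now pair the directions tending to $\omega_0$ with the intercept $\gamma_0$. These candidates are eventually admissible, and their criterion tends to $R_0$. Best fits thus satisfy $\limsup R_n\le R_0$, which excludes every limit point outside $\Theta_0$.

*Step 2. The boosted sieves contain directions tending to $\omega_0$.*

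Take $\omega_n$ from (c), and let $A_n$ be the halfspace used to boost it. By compactness and Step 1 with $D_n=\{\omega_n\}$, every subsequence has a further subsequence along which $A_n$ converges to a halfspace whose sides are the classes.

Within a class $B$, the variables $X$ and $Y$ are independent and every slice has positive probability. By (a), every cell mean on the corresponding side tends to $E(X\mid B)$. By (A5),

$$
E(X\mid T)-EX=\frac{T-ET}{\operatorname{var}T}\,\Sigma\omega_0 .
$$

Hence $E(X\mid B)-EX=\kappa_B\Sigma\omega_0$, where $\kappa_B=\{E(T\mid B)-ET\}/\operatorname{var}T\neq0$. The resulting limit of $\hat V_n(A_n)$ does not depend on the subsequence, so

$$
\hat V_n(A_n)\to\Big\{\sum_B P(B)\kappa_B^2\Big\}(\Sigma^{1/2}\omega_0)(\Sigma^{1/2}\omega_0)^T .
$$

This matrix has rank one. Every limit point of the unit leading eigenvectors is therefore parallel to $\Sigma^{1/2}\omega_0$. After multiplication by $\hat\Sigma^{-1/2}$, scaling, and a choice of sign, they converge to $\omega_0$.

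*Step 3.* Apply Step 1 with $D_n=\hat\Omega_n$. Every limit point of $(\hat\omega_n,\hat\gamma_n)$ lies in $\Theta_0$, whose members have finite intercepts. Compactness gives the theorem. □

*Remark 1.* By (a), the fitted means and variances and the fitted labels are consistent as well, up to exchanging the classes. The regions enter only through (c), so the proof applies to any initial sieve that approaches $\omega_0$.

## 6. EXAMPLES

Both examples satisfy (A1)–(A6). The first shows why the regions must be specified, and the second why the theorem refers to $\Theta_0$.

### 6.1 The Choice of Regions

*Example 1.* Let $X=(W,T)$, where $W\sim N(0,1)$ and $T$ is independent of $W$ and uniform on $[-\sqrt3,\sqrt3]$. Take $\omega_0=e_2$, $\gamma_0=0$, $\Gamma=[-1,1]$, unit variances, $\mu_2=0$, and any fixed slices. The hyperplane is identifiable.

By independence, $\hat V_n\{A(e_1,\gamma)\}$ tends to $\operatorname{diag}\{\lambda(\gamma),\tau\}$, where

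$$
\lambda(\gamma)=\operatorname{var}E(W\mid 1\{W\ge\gamma\}),\qquad
\tau=\operatorname{var}E(T\mid\text{slice of }Y).
$$

Now $\lambda$ is bounded away from zero on $\Gamma$, while $\tau\to0$ as $\mu_1\to0$. Fix $\mu_1\ne0$ with $\tau<\min_\Gamma\lambda$. In the limit, boosting $e_1$ returns $\pm e_1$, which is orthogonal to $\omega_0$. This contradicts the uniform convergence to $\omega_0$ asserted in the proof of WK's Lemma 3.

The estimator itself can fail. The limit of $\hat V_n$ is continuous on $\mathbb S\times\Gamma$, and Lemma 1 makes the convergence uniform. So for some constant $\eta>0$, eventually every direction of absolute slope at most $\eta$ is boosted to within $1/2$ of $\pm e_1$.

Let the regions be $K=n/10$ horizontal strips of ten observations each. Condition on the $T_i$, and let $h_k$ be their range in strip $k$. Each mean difference in that strip has vertical component at most $h_k$ in absolute value. Its horizontal component is normal with variance at least $2/5$. The strip therefore yields an absolute slope above $\eta$ with probability at most $Ch_k$, for a constant $C$.

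The strips are conditionally independent, $\sum h_k\le2\sqrt3$, and $\max h_k\to0$ almost surely. Thus the conditional probability that no such slope occurs is eventually at least

$$
\prod_k(1-Ch_k)\ge e^{-4\sqrt3\,C}.
$$

With probability bounded away from zero, $\hat\omega_n$ is then within $1/2$ of $\pm e_1$. It is not consistent.

### 6.2 Identifiability

*Example 2.* Let $d=1$, with $X$ uniform on $[-2,-1]\cup[0,2]$. Take $\omega_0=1$, $\gamma_0=0$, $[a,b]=[0,1]$, and $\Gamma=\mathbb R$, and orient the estimate so that $\hat\omega_n=1$. Every intercept in $[-1,0]$ gives the true classes.

Let $f_1,f_2$ be the two normal densities and $\hat f_1,\hat f_2$ their estimates. Let $Y_{(i)}$ be the response of the $i$th observation from the left in $[0,2]$. If a best fit misclassifies the first $k\ge1$ of these observations, comparison with the true split gives

$$
\sum_{i\le k}\log(\hat f_2/\hat f_1)(Y_{(i)})\ge0 .
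$$

By Remark 1, for any $\varepsilon>0$ the terms are eventually at most $Z_i=\log(f_2/f_1)(Y_{(i)})+\varepsilon(1+Y_{(i)}^2)$. For small $\varepsilon$, the $Z_i$ are iid given the covariates and have negative mean. A random walk with negative drift stays negative forever with positive probability.

Hence, with probability bounded away from zero, no such $k$ exists and the maximizing intercepts extend down to $-1$ or below. WK select the smallest maximizer, which therefore does not converge to $\gamma_0$.

Identifiability can also fail when $\gamma_0$ is interior to $[a,b]$. Take $X=(TV,T)$, with $T$ and $V$ independent and uniform on $[-1,1]$, and let $\gamma_0=0$ and $[a,b]=[-1/2,1/2]$. Every direction proportional to $(s,1)$ with $|s|<1$ gives the same classes. The unique maximum asserted in WK's proof thus amounts to an additional assumption. Under that assumption, Theorem 1 gives their conclusion.

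## 7. DISCUSSION

Consistency of the boosted sieve estimator was obtained from one likelihood comparison, used twice, and a rank-one calculation. The conclusion is stronger than the original in that it holds almost surely, for every maximizer, and without restricting the intercept.

Some variants are not covered. The slices are fixed here, as they are in the original proof, so neither argument treats WK's practical choice $H=n/10$. The case $K\to\infty$ with $K/n\to0$ is not treated, nor are arbitrary local optima returned by K-means software. By Remark 1, these last two variants require only a proof of (c).

## APPENDIX: PROOFS

**Lemma 1.** *Let $g(X,Y)$ be integrable. Almost surely, whenever $A_n\to A$ along a subsequence, $\mathbb P_n(g1_{A_n})\to E(g1_A)$ and $\mathbb P_n(g1_{A_n^c})\to E(g1_{A^c})$.*

*Proof of Lemma 1.* It suffices to treat $g\ge0$. Apply the strong law to $g$ and to the countably many functions $g1_Q$, where $Q$ is a finite union of compact boxes with rational corners.

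Any such $Q$ in the interior of $A$ eventually lies in $A_n$. These sets exhaust the interior, and the boundary has probability zero. Hence $\liminf\mathbb P_n(g1_{A_n})\ge E(g1_A)$. The same holds for the complements. Since the two averages sum to $\mathbb P_ng\to Eg$, both converge. □

**Lemma 2.** *Almost surely there is $c>0$ such that, for all $n\ge k\ge2$, any $k$ of $Y_1,\dots,Y_n$ have variance $s^2\ge c(k/n)^8$.*

*Proof of Lemma 2.* The density of $Y_1-Y_2$ is bounded, so $E|Y_1-Y_2|^{-1/2}<\infty$. The average of an integrable symmetric function over all pairs from an iid sample converges almost surely to its mean (Hoeffding 1961). Hence $\sum_{i\ne j}|Y_i-Y_j|^{-1/2}\le Cn^2$ for all $n$, with $C$ random and finite.

Over the $k(k-1)$ ordered pairs of chosen observations, $(Y_i-Y_j)^2$ has average $2ks^2/(k-1)\le4s^2$. Jensen's inequality for $x^{-1/4}$ gives $Cn^2\ge\frac12k^2(4s^2)^{-1/4}$, which rearranges to the claim. □

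**Lemma 3.** *Under (R1) or (R2), the distance from $\omega_0$ to the simple sieve tends to zero almost surely.*

*Proof of Lemma 3 under (R1).* Allowing empty regions, take $K$ constant. Choose a region $S$ with $|S|\ge n/K$, and put $u_i=X_i-\bar X_S$ for $i\in S$.

For some $\delta>0$, eventually every slab of width $2\delta$ holds at most $n/(2K)$ observations. Otherwise, along a subsequence, slabs of vanishing width would hold more. By compactness they could be taken to lie between halfspaces with a common limit, contradicting Lemma 1.

Since $\sum u_i=0$, it follows that every unit vector $v$ satisfies

$$
\max_{t\in[0,1]^S}v^T\sum_i t_iu_i=\frac12\sum_i|v^Tu_i|\ge cn,\qquad c=\frac{\delta}{4K}.
$$

The compact convex set $\{\sum t_iu_i:t\in[0,1]^S\}$ therefore contains the ball of radius $cn$ about zero. Write $cn\omega_0=\sum t_iu_i$, and put each $i$ into a set $J$ independently with probability $t_i$. With respect to this randomization,

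$$
E\Big\|\sum_{i\in J}u_i-cn\omega_0\Big\|^2\le\sum_{i\in S}\|u_i\|^2\le\sum_{i\le n}\|X_i\|^2=O(n).
$$

So some $J$ has $\sum_Ju_i=cn\omega_0+O(\sqrt n)$. For large $n$ this sum is nonzero, so $J$ is nonempty and proper. The sum is then a positive multiple of $\bar X_J-\bar X_{S\setminus J}$, whose direction thus tends to $\omega_0$. □

*Proof of Lemma 3 under (R2).* The plan is to find a cluster of two points nearly aligned with $\omega_0$. Put $r=n^{-1/d}$, and let $q$ be the density of $X$.

*Two counts.* Let $U$ be an open subset of the ball of radius $t$ about zero. Write $|U|$ and $b_t$ for their volumes. Let $N_0$ count the $X_i$ with no other observation within $tr$. Let $N_1$ count those with exactly one, that one lying in $X_i+rU$. Then almost surely

$$
N_0/n\to Ee^{-b_tq(X)},\qquad N_1/n\to|U|\,E\{q(X)e^{-b_tq(X)}\}.
\tag{A.1}
$$

Indeed, given $X_i=x$, the two events have probabilities $(1-\beta)^{n-1}$ and $(n-1)\alpha(1-\beta)^{n-2}$, where $\alpha=P(X\in x+rU)$ and $\beta=P(\|X-x\|\le tr)$. By Lebesgue's differentiation theorem, $n\alpha\to|U|q(x)$ and $n\beta\to b_tq(x)$ for almost every $x$. Bounded convergence gives (A.1) in expectation.

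A set of diameter $tr$ holds at most two counted observations. Moving one observation therefore changes either count by at most a constant $C_d$. The bounded differences inequality (McDiarmid 1989) then gives $P(|N_j-EN_j|>\varepsilon n)\le2\exp(-2\varepsilon^2n/C_d^2)$, and the Borel–Cantelli lemma yields (A.1).

*The cluster radius.* At an optimum the clusters are nonempty, their centers $c_k$ are their means, and each observation is assigned to a nearest center. Let $\rho$ be the largest distance from an observation to its center.

Reassigning all of $S_k$ to another center $c_l$ costs $|S_k|\,\|c_k-c_l\|^2$. Moving the freed center onto the observation attaining $\rho$ then saves at least $\rho^2$. By optimality,

$$
\rho^2\le|S_k|\,\|c_k-c_l\|^2\qquad(k\ne l).
\tag{A.2}
$$

By the strong law, there is a constant $M$ such that eventually

$$
\sum_k|S_k|(1+\|c_k\|^2)\le\sum_i(1+\|X_i\|^2)\le MK/2 .
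$$

So at least $K/2$ clusters have both $|S_k|\le M$ and $\|c_k\|^2\le M$. By comparing volumes, two of their centers are within $O(r)$ of each other. Thus (A.2) gives $\rho\le Lr$ eventually, for a nonrandom $L$.

Next choose $\delta>0$ with $Ee^{-b_{2\delta}q(X)}>\limsup K/n$. By (A.1), eventually more than $K$ observations have no neighbor within $2\delta r$. Two of them share a cluster, so $\rho>\delta r$.

*A cluster of two points.* Fix $\varepsilon>0$, and apply (A.1) with $t=2L+\delta$ and

$$
U=\big\{u:\ 0<\|u\|<\delta,\ \big\|u/\|u\|-\omega_0\big\|<\varepsilon\big\}.
$$

Eventually there is a pair with $X_j-X_i\in rU$ and with every other observation farther than $2Lr\ge2\rho$ from both. No other observation can share a cluster with either of them. They cannot be two singleton clusters, since (A.2) would then give $\rho<\delta r$.

Hence $\{i,j\}$ is a cluster, and it supplies a direction within $\varepsilon$ of $\omega_0$. Let $\varepsilon\to0$ along a sequence. □

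Because this cluster has only two members, the result is unchanged if very large K-means clusters are subsampled, as WK suggest.
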